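# How the Optimal Gain Bound of Ultra-Local Observers Grows with the Model Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ultra-local unknown input observers model a fault by a chain of $r$ integrators. Their gains come from a semidefinite program whose optimal value $\rho_r$ certifies the $\mathcal L_2$-gain $\sqrt{2\rho_r}$ from the $r$-th fault derivative to the fault estimation error. We determine how this value grows with $r$. If the program is strictly feasible at one order, then $\rho_r^{1/(2r)}/r\to 2/(\pi a_*)$, where $a_*\in(0,\infty]$ is the critical horizon of a linear-quadratic problem that does not involve $r$. Under a rank condition on the nonlinearity channel, either $\rho_r=0$ at every order or $\rho_r$ grows factorially. In the second case, under a transversality condition, we prove $\rho_r\sim\gamma_*(2r/(\pi a_*))^{2r}$ with an explicit constant, and deduce the best order for slow faults. Finally, we give a scalar plant for which the true gain of every stabilizing observer of this form grows at least factorially.

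## I. Introduction

Ghanipoor, Murguia, Mohajerin Esfahani and van de Wouw [1] estimate faults in Lipschitz systems by appending $r$ integrators to the plant and designing an observer through a Linear Matrix Inequality (LMI). The method is extended to uncertain, noisy plants in [2] and adapted to linear filters in [3]. The order $r$ is left to the user. Both [1] and [2] note that a larger order gives more design freedom and that the best order should depend on the fault spectrum. To make this choice, one needs to know what each additional integrator costs.

Several related questions have been studied. In [4], asymptotic regulation is combined with $H_\infty$ performance for a fixed exosystem. In [5], integral constraints are used to study the robustness of disturbance observers, including high-order ones. In [6], the LMI of a fixed $H_\infty$ problem is analyzed through its dual and the invariant zeros. Factorial constants, and the resulting choice of order, are also familiar from sigma-delta quantization [7].

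The closest mathematical results concern Sobolev inequalities of high order. Böttcher and Widom [8] find the asymptotics of the Wirtinger constants on an interval. Kalyabin [9] finds the sharp constants for point values on a half-line. His formulas include $|f(0)|^2\le(\|f\|^2+\|f^{(r)}\|^2)/\sin(\pi/2r)$, which already contains the factor $2r/\pi$ that appears below. Each of these results treats a particular scalar form. The observer problem leads to a general indefinite form on the solutions of a differential-algebraic system, and, to our knowledge, its growth in $r$ has not been determined.

We first express $\rho_r$ through the trajectories that produce no output. We then apply the substitution $s\mapsto1/s$, known from the theory of reciprocal systems [10]. After this substitution, a long integrator chain acts as a pure delay. As in $H_\infty$ control of delay systems [11], the delay leads to a finite-horizon problem. Its critical horizon gives the growth rate, and a perturbation analysis at that horizon gives the leading constant.

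**Notation:** We write $|\cdot|$ for the Euclidean norm. The space $\mathcal L_2:=L^2(-\infty,0)$ has norm $\|\cdot\|$, and $\mathcal H^k$ is the Sobolev space of order $k$ on $(-\infty,0)$. We set $\partial:=d/dt$. For a stable proper transfer matrix $h$, $h(\partial)$ is the corresponding causal filter on $\mathcal L_2$. Its adjoint is the Fourier multiplier $h(j\omega)^*$ acting on signals extended by zero. The letters $c,c',\dots$ denote positive constants independent of $r$. We write $p\sim q$ if $p/q\to1$.

## II. Problem Formulation

### A. Plant and Observer

Consider the system
$$\dot x=Ax+Bu+Sg(Vx,u)+F_xf,\qquad y=Cx+F_yf,\tag{1}$$
where $f\in\mathbb R^{n_f}$ is the fault and $g$ has Lipschitz constant $\alpha>0$ in its first argument. The augmented state $x_a=\mathrm{col}[x,f,\dots,f^{(r-1)}]$ obeys
$$\dot x_a=A_ax_a+B_au+S_ag+D_af^{(r)},\qquad y=C_ax_a,$$
and we define $V_a,\bar C$ by $V_ax_a=Vx$ and $\bar Cx_a=f$. For gains $(E,K,J)$, let $M=I+EC_a$, $N=MA_a-KC_a$ and $\tilde V=V_a-JC_a$. The observer of [1] is
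$$\begin{aligned}\dot z&=Nz+MB_au+(K-NE)y+MS_a\,g\big(V_a\hat x_a+J(y-C_a\hat x_a),u\big),\\ \hat x_a&=z-Ey.\end{aligned}\tag{2}$$
Its error $e=\hat x_a-x_a$ satisfies
$$\dot e=Ne+MS_a\big[g(Vx+\tilde Ve,u)-g(Vx,u)\big]-MD_af^{(r)}.\tag{3}$$

### B. Synthesis Program

The design condition of [1], in strict form, asks for $P\succ0$ and $\rho>0$ such that
$$N^TP+PN+\alpha\tilde V^T\tilde V+\tfrac12\bar C^T\bar C+PM\big(\alpha S_aS_a^T+\rho^{-1}D_aD_a^T\big)M^TP\prec0.\tag{4}$$
After Schur complements, this is an LMI in $(P,PE,PK,J,\rho)$. It certifies stability of (3) and the gain $\sqrt{2\rho}$ from $f^{(r)}$ to $\bar Ce$.

Let $\rho_r\in[0,\infty]$ be the infimum of the feasible $\rho$. When finite, $\rho_r$ is the limit of the optimal value in [1, Thm. 1] as the numerical margin $\epsilon$ used there tends to zero. Indeed, each solution of (4) is feasible there for small $\epsilon$, and by convexity each point feasible there is a limit of solutions of (4).

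**Assumption 1 (Feasibility).** Inequality (4) is feasible for some order $\bar r$ and some level $\bar\rho$.

**Problem 1 (Cost of the Model Order).** Under Assumption 1, find the growth of $\rho_r$ as $r\to\infty$, and the order that minimizes the certified error for faults of small bandwidth.

## III. Solution to Problem 1

### A. Zero-Output Trajectories

For $\zeta=(x,d,f)$, write $\xi:=Ax+Sd+F_xf$. The variable $d$ stands for the increment of the nonlinearity. Let $\mathcal Z$ be the space of all $\zeta\in\mathcal L_2$ with
$$\dot x=\xi,\qquad Cx+F_yf=0.\tag{5}$$
Define
$$\ell(\zeta):=\alpha^{-1}|d|^2-\alpha|Vx|^2-\tfrac12|f|^2,\qquad\mathcal J(\zeta):=\int_{-\infty}^0\ell(\zeta(t))\,dt,$$
$$R(s):=\begin{bmatrix}A-sI&S\\C&0\end{bmatrix},\qquad F:=\begin{bmatrix}F_x\\F_y\end{bmatrix}.$$

**Proposition 1 (Exact Feasibility Test).** *Inequality (4) is feasible at $(r,\rho)$ if and only if:*

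*(i) $\mathcal J(\zeta)+\rho\|f^{(r)}\|^2>0$ for all nonzero $\zeta\in\mathcal Z$ with $f\in\mathcal H^r$; and*

*(ii) $\ell(\zeta)+\rho\,\omega^{2r}|f|^2>0$ for all $\omega\in\mathbb R$ and all nonzero $\zeta\in\ker[R(j\omega)\ \ F]$.*

**Proof:** See Appendix A, which adapts Rantzer's separation argument [12]. ∎

Condition (ii) contributes at most exponential growth. To isolate condition (i), set
$$\varrho_r:=\inf\{\rho>0:\ \mathcal J(\zeta)+\rho\|f^{(r)}\|^2\ge0\text{ for all }\zeta\in\mathcal Z\text{ with }f\in\mathcal H^r\}.$$

**Lemma 1 (Basic Estimates).** *Under Assumption 1, there are $c,c',c_0>0$ such that*
$$\ell(\zeta)\ge c|\zeta|^2-c'|\xi|^2\quad\text{whenever }Cx+F_yf=0,\tag{6}$$
$$\mathcal J(\zeta)\ge c\|\zeta\|^2-c'\|f\|^2\quad\text{for }\zeta\in\mathcal Z,\tag{7}$$
$$\varrho_r\le\rho_r\le\max\{\varrho_r,c_0^r\}\quad\text{for }r\ge\bar r.\tag{8}$$

**Proof:** See Appendix A. ∎

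### B. Reciprocal Dynamics and Growth Rate

Define $Ue^{st}:=s^{-1}e^{t/s}$ for $s>0$. These exponentials span a dense subspace of $\mathcal L_2$, and $U$ preserves their inner products $1/(s+s')$. Hence $U$ extends to a unitary involution, which we apply entrywise. It preserves $\mathcal J$, and $Uh(\partial)U$ is the filter with transfer matrix $h(1/s)$.

The relation $w=f^{(r)}$ says that $w$ filtered by $(1+s)^{-r}$ equals $f$ filtered by $s^r(1+s)^{-r}$. Conjugation by $U$ exchanges these two filters, so
$$f\in\mathcal H^r,\ w=f^{(r)}\iff Uw\in\mathcal H^r,\ Uf=(Uw)^{(r)}.\tag{9}$$
In particular, $\check{\mathcal Z}:=U\mathcal Z$ consists of the $\mathcal L_2$ solutions of
$$\dot\xi=x,\qquad Cx+F_yf=0.\tag{10}$$

**Definition 1 (Critical Horizon).** Let $\check{\mathcal Z}_a$ be the set of $\zeta\in\check{\mathcal Z}$ with $f=0$ on $(-\infty,-a)$. The critical horizon is
$$a_*:=\sup\{a\ge0:\ \mathcal J\ge0\text{ on }\check{\mathcal Z}_a\}.$$

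Thus $a_*$ is the horizon at which a linear-quadratic problem of the size of the plant loses positivity. Because time has been inverted, it has the dimension of a frequency. The next lemma connects it with the integrator chain. For $k=0$, the filters below are the Butterworth low-pass and high-pass filters.

**Lemma 2 (Integrator Chain as a Delay).** *Fix an integer $k\ge0$, and let $\Omega=\Omega_r$ satisfy $2r/(\pi\Omega)\to a\in(0,\infty)$. Put $p_r(s)=s^{r-k}(1+s)^k$. Let $b_r$ be the monic Hurwitz polynomial with $|b_r(j\omega)|^2=\Omega^{2r}+|p_r(j\omega)|^2$, and set $L_r=\Omega^r/b_r$ and $H_r=p_r/b_r$. Then, for large $r$,*
$$L_r(j\omega)=e^{-j\omega\tau_r}\big(1+\epsilon_r(\omega)\big),\quad|\epsilon_r(\omega)|\le c\min\Big\{1,\frac{|\omega|^3}{r^2}\Big\},\quad\tau_r=\frac{2r}{\pi\Omega}+O(r^{-2}).\tag{11}$$
*In particular, $L_r(j\omega)\to e^{-j\omega a}$ and $H_r(j\omega)\to0$ locally uniformly.*

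**Proof:** Write $L_r=\prod_i(1+s/z_i)^{-1}$ with $\operatorname{Re}z_i>0$. Since
$$\Omega^{2r}=|z_i|^{2(r-k)}|1-z_i^2|^k\le(1+|z_i|^2)^r,$$
we have $|z_i|\ge\Omega/2$. Since $L_r(s)L_r(-s)=1+O(s^4)$, we have $\sum z_i^{-2}=0$. With $\tau_r:=\sum z_i^{-1}$, it follows that $\log L_r(s)=-\tau_rs+O(r|s|^3/\Omega^3)$ for $|s|\le\Omega/4$. This bounds $\epsilon_r$ for $|\omega|\le r^{2/3}$. Elsewhere, use $|L_r|\le1$.

The identity $\int_0^\infty\omega^{-2}\log(1+\omega^2/z^2)\,d\omega=\pi/z$ for $\operatorname{Re}z>0$ gives
$$\tau_r=\frac1\pi\int_0^\infty\log\Big(1+\frac{\omega^{2r}(1+\omega^{-2})^k}{\Omega^{2r}}\Big)\frac{d\omega}{\omega^2}.$$
For $k=0$, this equals $1/(\Omega\sin(\pi/2r))=2r/(\pi\Omega)+O(r^{-2})$. For $k>0$, the integrand changes by at most $k\omega^{-4}$ on $\omega\ge\Omega/2$, and it is exponentially small on $\omega\le\Omega/2$. This proves (11). The last claim uses $|L_r|^2+|H_r|^2=1$. ∎

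**Theorem 1 (Growth Rate).** *Under Assumption 1, $a_*>0$, $\rho_r$ is finite for all large $r$, and*
$$\lim_{r\to\infty}\frac{\rho_r^{1/(2r)}}{r}=\frac{2}{\pi a_*},$$
*where the limit is zero if $a_*=\infty$.*

**Proof:** See Appendix B. ∎

### C. Exact Asymptotics and Best Order

**Assumption 2 (Rank Condition).** For every $\omega\in\mathbb R$, the rank of $R(j\omega)$ equals the normal rank of $[R(s)\ \ F]$.

This holds, for example, if $R(j\omega)$ always has full row rank. It implies that the nonlinearity channel can imitate any fault at any frequency. Define the symmetric matrix $\Gamma$ by
$$f^T\Gamma f:=\min\{\ell(x,d,f):\ R(0)\,\mathrm{col}[x,d]+Ff=0\}.\tag{12}$$
The constraint is solvable by Assumption 2, and $\Gamma\succ0$ by (6).

**Definition 2 (Transversality).** Let $a_*<\infty$. A nonzero $\zeta\in\check{\mathcal Z}_{a_*}$ is *critical* if $\mathcal J(\zeta)=0$. Its *jump* is $\beta:=\Gamma^{1/2}\lim_{t\downarrow-a_*}f(t)$. The horizon is *transversal* if every critical trajectory has $\beta\ne0$.

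Appendix C shows that critical trajectories exist, that together with zero they form a finite-dimensional space, and that their jumps are well defined.

**Theorem 2 (Exact Asymptotics).** *Let Assumptions 1 and 2 hold.*

1. *If $\mathcal J\ge0$ on $\mathcal Z$, then $\rho_r=0$ for every $r\ge1$. Otherwise, $a_*<\infty$ and $\rho_r>0$ for every $r\ge1$.*
2. *If $a_*$ is finite and transversal, then*
$$\rho_r\sim\gamma_*\Big(\frac{2r}{\pi a_*}\Big)^{2r},\qquad\log\gamma_*=\max_\beta\frac{\beta^T(\log\Gamma)\beta}{|\beta|^2},\tag{13}$$
*where $\beta$ ranges over the jumps of critical trajectories. For a scalar fault, $\gamma_*=\Gamma$.*

**Proof:** See Appendix C. ∎

**Remark 1 (Nonminimum-Phase Faults).** Suppose $(A-sI)x+F_xf=0$ and $Cx+F_yf=0$ for some $(x,f)\ne0$ and $\operatorname{Re}s>0$. The trajectory $(x,0,f)e^{st}$ has $\mathcal J\le-\frac12\|fe^{st}\|^2$, and $f\ne0$ by (7). Under Assumptions 1 and 2, any such zero therefore forces factorial growth.

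A finite-energy fault on $\mathbb R$ with spectrum in $[-\omega,\omega]$ satisfies $\|f^{(r)}\|_{L^2(\mathbb R)}\le\omega^r\|f\|_{L^2(\mathbb R)}$. The infimal relative error that (4) certifies for this class is therefore $\sqrt{2\rho_r}\,\omega^r$.

**Corollary 1 (Best Order).** *Under the hypotheses of Theorem 2, part 2, let $r_\omega:=\pi a_*/(2\mathrm e\,\omega)$. As $\omega\downarrow0$,*
$$\min_{r\ge1}\sqrt{2\rho_r}\,\omega^r\sim\sqrt{2\gamma_*}\,\exp(-r_\omega),$$
*and every minimizing order satisfies $r\sim r_\omega$.*

**Proof:** By Theorem 2,
$$\sqrt{2\rho_r}\,\omega^r=\kappa_r\exp\big(-r_\omega+r_\omega h(r/r_\omega)\big),\qquad h(t)=t\log t-t+1,$$
with $\kappa_r\to\sqrt{2\gamma_*}$ and $\inf_r\kappa_r>0$. The function $h$ is convex, nonnegative, and zero only at $t=1$. At $r=\lceil r_\omega\rceil$, we have $r_\omega h(r/r_\omega)=O(1/r_\omega)$. Both claims follow. ∎

## IV. Example

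Consider a first-order plant with a sensor fault,
$$\dot x=2x+\sin x+u,\qquad y=x+f,\tag{14}$$
with $\alpha=S=V=1$. On $\mathcal Z$ we have $x=-f$ and $d=\dot x-2x$, so
$$\mathcal J=\|\dot f\|^2+\tfrac52\|f\|^2-2f(0)^2.$$
Condition (ii) always holds, since $\ell=(\omega^2+\frac52)|f|^2$ there. The minimum of $p\|\dot f\|^2+q\|f\|^2$ for given $f(0)$ is $\sqrt{pq}\,f(0)^2$, so Proposition 1 gives $\rho_1=3/5$. Also $\det R(s)=-1$ and $\Gamma=5/2$. Hence both assumptions hold.

On $\check{\mathcal Z}_a$ we have $f=-\dot\xi$ and $\xi=0$ for $t\le-a$, and
$$\mathcal J=\int_{-a}^0(\xi^2+\Gamma\dot\xi^2)\,dt-2\xi(0)^2.$$
For given $\xi(0)$, the minimizer is proportional to $\sinh((t+a)/\sqrt\Gamma)$, and the minimum is $(\sqrt\Gamma\coth(a/\sqrt\Gamma)-2)\,\xi(0)^2$. The minimizer has nonzero slope at $-a$, so the horizon is transversal. Therefore
$$a_*=\sqrt{5/2}\,\operatorname{artanh}\sqrt{5/8}\approx1.696,\qquad\sqrt{2\rho_r}\sim\sqrt5\,\Big(\frac{2r}{\pi a_*}\Big)^r,\qquad r_\omega\approx\frac{0.98}{\omega}.$$

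If the sine is removed ($S=V=0$), Proposition 1 gives $\sqrt{2\rho_r}=2^{-r}$. A nonlinearity that the observer knows exactly has thus turned exponential decay into factorial growth. For this plant, a less conservative certificate cannot remove the effect.

**Proposition 2 (True Gain).** *Consider (14) and any observer (2) of order $r$. Suppose that, at every equilibrium of the plant, (3) is locally exponentially stable and has $\mathcal L_2$-gain at most $\lambda$ from $f^{(r)}$ to $\bar Ce$. Then $\lambda\ge\frac13(cr)^r$ whenever $r>1/c$, where $c>0$ is an absolute constant.*

**Proof:** See Appendix D. ∎

**Remark 2 (The Robot Arm of [1]).** In both fault scenarios of [1], the system (5) has no nonzero $\mathcal L_2$ or harmonic solution. For the actuator fault, zero output forces $\zeta=0$. For the sensor fault, it leaves only the stable motor equation $\ddot q_m+\dot q_m+2q_m=0$. Hence $\rho_r=0$ for all $r$, and the cost of the order is not visible in that benchmark.

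## V. Conclusion

For every plant on which the ultra-local design is strictly feasible at some order, the critical horizon $a_*$ determines the limit of $\rho_r^{1/(2r)}/r$. When this horizon is finite and the rank and transversality conditions hold, it combines with a static matrix to give $\rho_r$ up to a factor $1+o(1)$. The best order for a small bandwidth $\omega$ is then asymptotic to $\pi a_*/(2\mathrm e\,\omega)$. We have not determined the finer asymptotics at a nontransversal horizon or without the rank condition. The lower bound on the true gain is proved only for plant (14) and observers of the form (2).

## Appendix

### A. Proofs of Proposition 1 and Lemma 1

For $\chi=(e,d,w)$, put $e^+:=A_ae+S_ad+D_aw$ and
$$\sigma(\chi):=\alpha^{-1}|d|^2+\rho|w|^2-\alpha|V_ae|^2-\tfrac12|\bar Ce|^2.$$
By Schur complements, (4) says that for all $\chi\ne0$,
$$2e^TP(Me^+-KC_ae)+\alpha|\tilde Ve|^2-\alpha|V_ae|^2<\sigma(\chi).$$

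*Necessity.* If $C_ae=C_ae^+=0$, this reduces to $2e^TPe^+<\sigma(\chi)$. Integrating along $e=\mathrm{col}[x,f,\dots,f^{(r-1)}]$, $w=f^{(r)}$ gives (i). Its Hermitian version with $e^+=j\omega e$ gives (ii).

*Sufficiency.* It suffices to find $P\succ0$ with
$$2e^TPe^+<\sigma(\chi)\quad\text{for all }\chi\ne0\text{ with }C_ae=0.\tag{15}$$
Finsler's lemma then gives (4) with $E=0$, $J=0$ and $K=\kappa P^{-1}C_a^T$ for large $\kappa$.

Suppose no such $P$ exists. Separate the affine family of pairs $(\sigma-2e^TPe^+,\,P)$ from the cone of positive definite pairs, and factor the first multiplier as $TT^T$. This gives a nonzero matrix $T$ of full column rank with three properties:

- its columns satisfy $C_ae=0$;
- the sum of $\sigma$ over its columns is nonpositive;
- $XY^T+YX^T\succeq0$, where $X$ and $Y$ collect the vectors $e$ and $e^+$ of its columns.

The last property gives $Y-X=(Y+X)\Theta$ for a contraction $\Theta$. Multiplying $T$ on the right by a unitary matrix does not change the sum. We may therefore assume $\Theta=\mathrm{diag}(\mu_1,\dots,\mu_q,\Theta_0)$, where $|\mu_i|=1$ and $\Theta_0$ has spectral radius less than one.

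Each of the first $q$ columns satisfies $(1-\mu_i)e^+=(1+\mu_i)e$. So either $e=0$ or $e^+=j\omega e$ for a real $\omega$. In both cases $\sigma>0$, in the second by (ii).

The remaining block $T_0$, if present, satisfies $Y_0=X_0\Lambda$ with $\Lambda=(I+\Theta_0)(I-\Theta_0)^{-1}$. This matrix has its spectrum in the open right half-plane, and $\Lambda+\Lambda^*=GG^*$ for some $G$. Hence
$$\int_{-\infty}^0e^{\Lambda t}GG^*e^{\Lambda^*t}\,dt=I.$$
The columns of $T_0e^{\Lambda t}G$ are zero-output $\mathcal L_2$ trajectories, not all zero. Their integrals of $\sigma$ add up to the sum of $\sigma$ over the columns of $T_0$. By (i), applied to real and imaginary parts, this sum is positive. The total sum is therefore positive, a contradiction. ∎

*Proof of Lemma 1.* Condition (ii) at $\omega=0$ and Finsler's lemma give (6). Next, take (15) at order $\bar r$ with $e=\mathrm{col}[x,0]$ and $w=0$. If $P_{11}$ is the leading block of $P$, Finsler's lemma gives
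$$\ell(\zeta)-2x^TP_{11}\xi\ge c|\zeta|^2-c'|f|^2\quad\text{whenever }Cx+F_yf=0.$$
Integration gives (7).

Proposition 1 gives $\varrho_r\le\rho_r$. If $\rho>\varrho_r$, then (i) holds: a nonzero $f\in\mathcal H^r$ has $f^{(r)}\ne0$, and (7) covers $f=0$. By (6) with $\xi=j\omega x$, condition (ii) holds on a fixed interval $|\omega|\le\omega_1$. Outside it, (ii) follows from the case $(\bar r,\bar\rho)$ once $\rho\ge\bar\rho\,\omega_1^{2(\bar r-r)}$. This proves (8). ∎

### B. Proof of Theorem 1

We work in $\check{\mathcal Z}$, where (7) also holds. By (9), $\varrho_r\le\Omega^{2r}$ if and only if
$$\mathcal J(\zeta)+\|v\|^2\ge0\quad\text{whenever }\zeta\in\check{\mathcal Z},\ v\in\mathcal H^r,\ f=\Omega^{-r}v^{(r)}.\tag{16}$$

*Step 1: compactness.* Let $\Psi=(1+\theta\partial)^{-1}$ with $\theta>0$. Split $\zeta\in\check{\mathcal Z}$ into $\zeta_1=\Psi\zeta$ and $\zeta_2=\theta\dot\zeta_1$, both in $\check{\mathcal Z}$. Every quadratic form $q$ satisfies
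$$\int q(\zeta)=\int q(\zeta_1)+\int q(\zeta_2)+\theta\,q(\zeta_1(0)).$$
Take $q=\ell-c|\cdot|^2$. Apply (7) to $\zeta_1$, and apply (6) to $\zeta_2$, whose $\xi$-variable is $\theta\Psi x$. For a fixed small $\theta$, we obtain
$$\mathcal J(\zeta)\ge\tfrac c2\|\zeta\|^2-c'\|\Psi f\|^2-c''|(\Psi\zeta)(0)|^2.\tag{17}$$

**Claim.** *Let $\zeta_i\in\check{\mathcal Z}$ satisfy $\|\zeta_i\|=1$, $\mathcal J(\zeta_i)\le0$, and $\Psi f_i\to0$ in $L^2(-\infty,-a)$. Then every weak limit point $\zeta$ is a nonzero element of $\check{\mathcal Z}_a$ with $\mathcal J(\zeta)\le0$.*

Indeed, $\Psi f$ vanishes on $(-\infty,-a)$, and hence so does $f$. Along the subsequence, Rellich's theorem on $(-a,0)$ gives $\|\Psi(f_i-f)\|\to0$, and weak convergence gives $\Psi(\zeta_i-\zeta)(0)\to0$. By (17),
$$0\ge\mathcal J(\zeta_i)=\mathcal J(\zeta)+\mathcal J(\zeta_i-\zeta)+o(1)\ge\mathcal J(\zeta)+\tfrac c2\|\zeta_i-\zeta\|^2+o(1).$$
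This proves the claim.

If $a_*=0$, apply the claim with $a=1$ to trajectories $\zeta_i\in\check{\mathcal Z}_{1/i}$ of negative cost. The limit has $f=0$, which contradicts (7). So $a_*>0$.

*Step 2: $\mathcal J$ is positive on $\check{\mathcal Z}_a\setminus\{0\}$ for $a<a_*$.* Let $a<b<a_*$, and let $\zeta\in\check{\mathcal Z}_a$ have $\mathcal J(\zeta)=0$. Then $\zeta$ is $\mathcal J$-orthogonal to $\check{\mathcal Z}_b$.

Write (10) as $\mathcal R(\partial)\zeta=0$ and write $\ell=\zeta^T\mathcal Q\zeta$. Let the columns of a polynomial matrix $\mathcal M$ form a basis, possibly empty, of the kernel of $\mathcal R$ over $\mathbb R(s)$. Testing against $\mathcal M(\partial)\phi$ with $\phi\in C_c^\infty(-b,0)$ gives $\mathcal M(-\partial)^T\mathcal Q\zeta=0$ on $(-b,0)$.

For large $\omega$, we have $\ker\mathcal R(j\omega)=\operatorname{im}\mathcal M(j\omega)$. On this space $\xi=x/(j\omega)$, so $\ell$ is positive definite there by (6). The matrix $\mathrm{col}[\mathcal R(s),\mathcal M(-s)^T\mathcal Q]$ thus has a nonzero maximal minor $p(s)$, and $p(\partial)\zeta=0$ on $(-b,0)$. Hence $f$ is analytic on $(-b,0)$. It vanishes on $(-b,-a)$, so $f=0$, and (7) gives $\zeta=0$.

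*Step 3: upper bound.* Fix $0<a<a_*$, and use Lemma 2 with $k=0$ and $\Omega=2r/(\pi a)$. Suppose (16) fails for infinitely many $r$, with witnesses $(\zeta_r,v_r)$ normalized by $\|\zeta_r\|=1$. Then $v_r$ is bounded and $L_r(\partial)f_r=H_r(\partial)v_r$.

The symbol of $\Psi$ vanishes at infinity. By Lemma 2, $\Psi H_r(\partial)$ and $\Psi(L_r(\partial)-e^{-a\partial})$ therefore tend to zero in operator norm. It follows that $\Psi f_r\to0$ in $L^2(-\infty,-a)$. The claim now contradicts Step 2. Thus $\varrho_r\le(2r/(\pi a))^{2r}$ for large $r$.

*Step 4: lower bound.* Fix $a>a_*$ and $\zeta\in\check{\mathcal Z}_a$ with $\mathcal J(\zeta)<0$. After causal mollification, we may assume that $\zeta$ is smooth.

By the Smith form, a constant-coefficient differential system has unimodular coordinates in which each variable is either free or solves a scalar differential equation. We use this twice. Applied to (10) with $f=0$, it extends $\zeta|_{(-\infty,-a]}$ to a smooth $\zeta^0\in\check{\mathcal Z}_0$. Applied to the full system (10), it shows that the non-free coordinates of $\zeta-\zeta^0$ vanish. So $\zeta-\zeta^0$ extends to a solution $\zeta^1\in C_c^\infty(\mathbb R)$ that is zero on $(-\infty,-a]$.

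Take $k=0$ and $\Omega=2r/(\pi a)$. Apply the Fourier multiplier $L_r(-j\omega)e^{-j\omega a}$ to $\zeta^1$. The result $\zeta_r$ solves (10) and tends to $\zeta^1$ in $L^2(\mathbb R)$. Its fault satisfies
$$b_r(-\partial)f_r(t)=\Omega^rf^1(t-a)=0\quad\text{for }t<0.$$
Since $b_r(s)b_r(-s)=\Omega^{2r}+(-1)^rs^{2r}$, the function $v_r:=(-1)^{r+1}\Omega^{-r}f_r^{(r)}$ satisfies $f_r=\Omega^{-r}v_r^{(r)}$ for $t<0$. Moreover, $|\hat v_r|=|H_r||\widehat{f^1}|$, so $\|v_r\|\to0$.

Consequently, $\mathcal J(\zeta^0+\zeta_r)+\|v_r\|^2\to\mathcal J(\zeta)<0$, and (16) fails for large $r$. Steps 3 and 4, together with (8), prove the theorem. ∎

### C. Proof of Theorem 2

*Step 1: elimination of $x$ and $d$.* We show that there are an integer $k\ge0$ and a self-adjoint operator $\mathcal K$ on $\mathcal L_2$, bounded from $\mathcal L_2$ to $\mathcal H^1$, such that for every $f\in\mathcal H^k$,
$$\min_{(x,d):\,(x,d,f)\in\mathcal Z}\mathcal J=\|\varphi\|^2-\langle\mathcal K\varphi,\varphi\rangle,\qquad\varphi:=\Gamma^{1/2}U(1+\partial)^kf.\tag{18}$$
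The map $f\mapsto\varphi$ is a bijection from $\mathcal H^k$ onto $\mathcal L_2$.

Stable proper rational functions form a Euclidean domain [13]. Hence
$$R(s)/(1+s)=W_1\,\mathrm{diag}(\delta_1,\dots,\delta_\nu,0)\,W_2,$$
with $W_1,W_2$ invertible over this ring. By Assumption 2, no $\delta_i$ vanishes on the imaginary axis, and the rows of $W_1^{-1}F$ after the $\nu$-th are zero.

Let $k_i$ be the relative degree of $\delta_i$. Put $k=\max k_i$, $h=(1+\partial)^kf$ and $\eta=(x,d)$. Cancelling the injective filter $(1+\partial)^{-k_i}$ from row $i$ turns (5) into
$$N_1(\partial)\eta+N_2(\partial)h=0.$$
Here $N_1,N_2$ are stable and proper, and $N_1$ has full row rank on the imaginary axis and at infinity. So $N_1(\partial)^*$ is bounded below and $N_1(\partial)$ is onto.

Write $\ell=\eta^TQ\eta-\frac12|f|^2$. By (7), $Q$ is coercive on $\ker N_1(\partial)$. There are therefore a unique minimizer $\eta$ and a unique multiplier $\mu$, both bounded linear functions of $h$, with
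$$Q\eta+N_1(\partial)^*\mu=0,\qquad N_1(\partial)\eta+N_2(\partial)h=0.\tag{19}$$
The minimum is $\langle\Phi h,h\rangle$, where $\Phi$ is the self-adjoint operator
$$\Phi h=N_2(\partial)^*\mu-\tfrac12Z^*Zh,\qquad Z=(1+\partial)^{-k}.$$

After conjugation by $U$, each filter in these formulas differs from its value at $s=0$ by a strictly proper filter. Such a filter and its adjoint map $\mathcal L_2$ boundedly into $\mathcal H^1$. At $s=0$, (19) is the optimality system of (12). This system is invertible, because $N_1(0)$ has full row rank and $Q\succ0$ on its kernel. Hence $U\Phi U-\Gamma$ maps $\mathcal L_2$ boundedly into $\mathcal H^1$. This proves (18) with $\mathcal K=I-\Gamma^{-1/2}U\Phi U\Gamma^{-1/2}$.

*Step 2: the critical horizon.* The signal $Uf$ is $\Gamma^{-1/2}\varphi$ filtered by $(s/(1+s))^k$. This filter is causal, is injective on every $L^2(-\infty,-a)$, and has unit feedthrough. Thus $Uf$ vanishes on $(-\infty,-a)$ exactly when $\varphi$ does. Writing $\mathbf 1_a$ for multiplication by the indicator of $(-a,0)$, we get
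$$a_*=\sup\{a:\ \mathbf 1_a\mathcal K\mathbf 1_a\preceq I\}.$$

The operator $\mathbf 1_a\mathcal K$ is compact and norm-continuous in $a$. If $a_*<\infty$ and $\Pi:=\mathbf 1_{a_*}$, the largest eigenvalue of $\Pi\mathcal K\Pi$ is therefore $1$. Critical trajectories correspond to the nonzero elements of the finite-dimensional space $\mathcal E=\ker(I-\Pi\mathcal K)$. The jump associated with $\varphi\in\mathcal E$ is $\beta=(\mathcal K\varphi)(-a_*)$.

*Step 3: proof of part 1.* Suppose $\mathcal J(\zeta)<0$ for some $\zeta\in\mathcal Z$. After causal mollification, $f$ lies in every $\mathcal H^r$, so $\rho_r>0$ for all $r$. The right side of (18) is then negative at $\varphi$, and hence at $\mathbf 1_a\varphi$ for large $a$. Thus $a_*<\infty$.

Suppose instead that $\mathcal J\ge0$ on $\mathcal Z$. Then (i) holds for all $r$ and all $\rho>0$, as in Lemma 1. By Assumption 2, $[R(s)\ \ F]$ has constant rank near each $j\omega$. Any $\zeta$ in its kernel at $j\omega$ is thus a limit of kernel vectors $\zeta_s$ with $\operatorname{Re}s>0$. Testing $\mathcal J$ on $\zeta_se^{st}$ and passing to the limit gives $\ell(\zeta)\ge0$. This proves (ii) when $\omega f\ne0$. When $\omega f=0$, (ii) is independent of $(r,\rho)$ and follows from Assumption 1. Hence $\rho_r=0$.

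*Step 4: the problem at order $r$.* After an orthogonal change of fault coordinates, assume $\Gamma=\mathrm{diag}(\gamma_i)$. Fix $\gamma>0$ and put
$$\rho=\gamma\big(2r/(\pi a_*)\big)^{2r},\qquad\Omega_i=(\rho/\gamma_i)^{1/(2r)}.$$
Let $L,H$ be the diagonal filters whose entries come from Lemma 2, with these $\Omega_i$ and the $k$ of Step 1. Their delays are
$$\tau_{r,i}=a_*+\frac{a_*}{2r}\log\frac{\gamma_i}{\gamma}+O(r^{-2}).\tag{20}$$

By (9), the relation $v=\sqrt\rho\,Uf^{(r)}$ is equivalent to $\varphi_i=\Omega_i^{-r}p_r(\partial)v_i$ with $v\in\mathcal H^r$. This in turn is equivalent to $L\varphi=Hv$ with $v\in\mathcal L_2$. The regularity of $v$ follows by iterating $v=(I-H)v+L\varphi$, since $I-H$ is strictly proper.

Let $\mathcal G=\ker[L\ \ {-H}]$, and define $\iota:\mathcal G\to\mathcal L_2$ by $\iota(\varphi,v)=\varphi$. By (18), for large $r$,
$$\varrho_r\le\rho\iff\iota^*\mathcal K\iota\preceq I.\tag{21}$$
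Since $LL^*+HH^*=I$, the orthogonal projection onto $\mathcal G$ is $I-[L\ \ {-H}]^*[L\ \ {-H}]$. Hence
$$\iota\iota^*=I-L^*L=:\Pi_r.$$
This is the standard construction of a de Branges–Rovnyak space [14].

*Step 5: two limits.* We show that
$$\|\Pi_r-\Pi\|_{\mathcal H^1\to\mathcal L_2}\to0,\tag{22}$$
and that, whenever $\phi_r\to\phi$ and $\psi_r\to\psi$ in $\mathcal H^1$,
$$r\langle(\Pi_r-\Pi)\phi_r,\psi_r\rangle\to\tfrac{a_*}2\,\phi(-a_*)^T\log(\Gamma/\gamma)\,\psi(-a_*).\tag{23}$$

Let $\mathcal D$ be the delay by $a_*$, so that $\mathcal D^*\mathcal D=I-\Pi$. Then
$$\Pi-\Pi_r=L^*(L-\mathcal D)+(L-\mathcal D)^*\mathcal D.$$
The symbol of $L-\mathcal D$ is bounded and tends to zero locally uniformly. For $\phi\in\mathcal H^1$, extend $\phi$ and $\dot\phi$ by zero. Then $|\omega\hat\phi|\le|\widehat{\dot\phi}|+|\phi(0)|$, so the $L^2$ tails of $\hat\phi$ are uniformly small on bounded subsets of $\mathcal H^1$. The same holds for $\mathcal D\phi$. This proves (22).

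For (23), work in one channel and extend $\phi_r,\psi_r$ evenly to $\mathbb R$. Regard $\epsilon_r$ in (11) as a Fourier multiplier. By causality,
$$\langle L\phi_r,L\psi_r\rangle=\int_{-\infty}^{-\tau_r}(\phi_r+\epsilon_r\phi_r)(\psi_r+\epsilon_r\psi_r)\,dt.$$
The bound (11) gives
$$\sup_\omega\frac{|\epsilon_r|}{|\omega|}=O(r^{-2/3}),\qquad\sup_\omega\frac{|\epsilon_r|}{\omega^2}=O(r^{-4/3}),\qquad\Big\|\frac{\epsilon_r}{\omega^2}\Big\|_{L^2(\mathbb R)}=O(r^{-1}).$$
The term quadratic in $\epsilon_r$ is thus $O(r^{-4/3})$. Let $q_r$ equal $\dot\psi_r$ on $(-\infty,-\tau_r)$ and zero elsewhere. By Parseval's identity, the first cross term is at most
$$\frac1{2\pi}\int_{\mathbb R}\frac{|\epsilon_r|}{\omega^2}\,|\omega\hat\phi_r|\,\big(|\hat q_r|+|\psi_r(-\tau_r)|\big)\,d\omega.$$
The part containing $\hat q_r$ is $O(r^{-4/3})$. The other part is $o(1/r)$, because $r|\epsilon_r|/\omega^2\to0$ weakly in $L^2(\mathbb R)$ while $|\omega\hat\phi_r|$ converges strongly. The second cross term is symmetric. Therefore
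$$\langle\Pi_r\phi_r,\psi_r\rangle=\int_{-\tau_r}^0\phi_r\psi_r\,dt+o(1/r).$$
Convergence in $\mathcal H^1$ is uniform, so (20) gives (23).

*Step 6: the case $\gamma<\gamma_*$.* Choose $\varphi\in\mathcal E$ whose jump attains the maximum in (13). Put $\phi=\mathcal K\varphi$ and $u_r=(\Pi_r-\Pi)\phi$. Then $\Pi_r\phi=\varphi+u_r$, and $u_r\to0$ by (22). At the vector $\iota^*\phi$, the form $I-\iota^*\mathcal K\iota$ takes the value
$$\langle\Pi_r\phi,\phi\rangle-\langle\mathcal K\Pi_r\phi,\Pi_r\phi\rangle=-\langle(\Pi_r-\Pi)\phi,\ \phi+\mathcal Ku_r\rangle.$$
Since $\mathcal Ku_r\to0$ in $\mathcal H^1$, (23) shows that this is negative for large $r$. By (21), $\varrho_r>\rho$.

*Step 7: the case $\gamma>\gamma_*$.* Suppose that the top $\mu_r$ of the spectrum of $\iota^*\mathcal K\iota$ exceeds $1$ for infinitely many $r$. Then $\mu_r\le\|\mathcal K\|$, and $\mu_r$ also lies in the spectrum of $\Pi_r\mathcal K$. By (22), $\Pi_r\mathcal K$ converges in norm to the compact operator $\Pi\mathcal K$. For large $r$, the Fredholm alternative therefore gives unit vectors $\varphi_r$ with $\Pi_r\mathcal K\varphi_r=\mu_r\varphi_r$.

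By compactness, a subsequence of $\varphi_r$ converges to a unit eigenvector $\varphi$ of $\Pi\mathcal K$ with eigenvalue at least $1$. By Step 2, $\varphi\in\mathcal E$. Thus $\langle\mathcal K\varphi_r,\varphi\rangle\to1$, and for large $r$ in the subsequence,
$$\langle(\Pi_r-\Pi)\mathcal K\varphi_r,\mathcal K\varphi\rangle=(\mu_r-1)\langle\mathcal K\varphi_r,\varphi\rangle>0.$$
By (23), $r$ times the left side tends to $\frac{a_*}2\beta^T\log(\Gamma/\gamma)\beta$. This is negative, since $\beta\ne0$ and $\gamma>\gamma_*$. The contradiction shows that $\varrho_r\le\rho$ for large $r$.

Steps 6 and 7, together with (8), prove (13). ∎

### D. Proof of Proposition 2

We combine the slit-domain argument for gain margins [15] with a Poisson integral bound [16]. Define
$$\begin{bmatrix}T&W\\T_f&W_0\end{bmatrix}:=\begin{bmatrix}\tilde V\\\bar C\end{bmatrix}(sI-N)^{-1}M\begin{bmatrix}S_a&-s^rD_a\end{bmatrix}.$$
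Every $x_0\in\mathbb R$ is an equilibrium for a suitable constant input, and the slope $\vartheta=\cos x_0$ covers $[-1,1]$. Each linearization of (3) is Hurwitz and has gain at most $\lambda$. So $N$ is Hurwitz, $1-\vartheta T$ has no zero in the closed right half-plane, and
$$W_\vartheta:=W_0+\frac{\vartheta T_fW}{1-\vartheta T}\quad\text{satisfies}\quad|W_\vartheta(j\omega)|\le\lambda|\omega|^r.$$

The vector $x_a=\mathrm{col}[-1,1,s,\dots,s^{r-1}]$ satisfies $C_ax_a=0$ and $(sI-N)x_a=M\big((2-s)S_a+s^rD_a\big)$. Hence $W=1+(2-s)T$ and $(2-s)T_f=1+W_0$. It follows that $W(2)=1$ and
$$W=(1-T)(2-s)\frac{W_1-W_0}{1+W_0}.$$
With $\omega_0=\min\{1,(3\lambda)^{-1/r}\}$, the two expressions for $W$ give
$$|W(j\omega)|\le\big(1+|T(j\omega)|\big)(2+|\omega|)\min\{1,(|\omega|/\omega_0)^r\}.\tag{24}$$

In the closed right half-plane, $1-T^2$ omits $(-\infty,0]$. Its principal fourth root is therefore analytic and bounded, with modulus at most $\sqrt2$ times its real part. Let $d\nu=2\,d\omega/(\pi(4+\omega^2))$ be the Poisson measure of the point $s=2$. Since $T(2)$ is real,
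$$\int|1-T^2|^{1/4}\,d\nu\le\sqrt2\,\big(1-T(2)^2\big)^{1/4}\le\sqrt2.$$
So $\int\log(1+|T|)\,d\nu$ is bounded by an absolute constant. The Poisson–Jensen inequality and (24) now give
$$0=\log|W(2)|\le\int\log|W|\,d\nu\le c'-\frac4{5\pi}\,r\omega_0,$$
with $c'$ absolute. Thus $\omega_0\le1/(cr)$ for $c=4/(5\pi c')$. For $r>1/c$, this yields $3\lambda\ge(cr)^r$. ∎
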